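\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}

\title{On Minimal Verification Equations of Finite Potential Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For games with $n\ge2$ players and $k\ge2$ strategies each, Liu and Zhu (2015) characterized the exact potential games by an explicit linear system with the minimal number of equations, and gave a formula for the potential. In this paper, their theorem is derived from one telescoping identity, without elimination, matrix inversion or any earlier criterion. Minimality among linear tests is proved directly. The identity also shows that a finite game is potential exactly when all its bi-matrix sub-games are, and it yields a minimal linear test when the players have different numbers of strategies.

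\medskip\noindent
{\it Key words:} Finite game, Potential game, Verification equation, Telescoping sum.
\end{abstract}

\section{Introduction}

Every finite game has an equilibrium in mixed strategies (Nash, 1951), but many have none in pure strategies. Potential games, which go back to Rosenthal (1973), avoid this difficulty. In such a game one function records the gain from every unilateral deviation, so each of its maximizers is a pure equilibrium (Monderer \& Shapley, 1996).

One therefore wants to recognize potential games from their payoffs. Monderer and Shapley (1996) showed that it suffices to test closed paths of length four, and Hino (2011) reduced the test to adjacent strategies. Sandholm (2010) decomposed a game into $2^n$ components, and found that the least possible number of linear equations for $n$ players with $k$ strategies each is $(n-1)k^n-nk^{n-1}+1$. The space of potential games was also studied by Candogan, Menache, Ozdaglar and Parrilo (2011), and by Hwang and Rey-Bellet (2011), who described a recursive basis of its orthogonal complement. Later criteria use averaging operators (Hwang \& Rey-Bellet, 2016) or sums along paths (Sen, 2018; Arefizadeh, Nedi\'c, \& Dasarathy, 2024).

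Cheng (2014) reduced the problem to the solvability of a linear system, the potential equation. By eliminating its unknowns, Liu and Zhu (2015, Theorem 20) obtained explicit verification equations that attain Sandholm's number, together with a formula for the potential. Their proof has two rounds of block elimination, an explicit inverse that is verified in an appendix, and a back substitution. For minimality it relies on Sandholm's count.

In this paper, we prove their theorem without solving any system. We write down the only possible potential and compute by how much it fails to be one. The answer is a single identity (Lemma \ref{lem:key}). The criterion, its minimality and the formula (Theorem \ref{thm:main}) follow from it, as do the other $n$-player criteria of Liu and Zhu. The contribution is the proof: the criteria are known, and Remarks \ref{rem:credit} and \ref{rem:count} credit the ingredients. No earlier result is assumed.

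We write $I_a$ for the identity matrix of order $a$, $\delta_a$ for its last column, $\one_a$ for the column of $a$ ones, and $\otimes$ for the Kronecker product. We also set
\[
B_a=[I_{a-1},\ -\one_{a-1}],\qquad D_a=[I_{a-1},\ 0],\qquad J_a=\one_a\delta_a^\T .
\]
Results of Liu and Zhu are numbered as in their arXiv version.

\section{Preliminaries}

\begin{defn}[Monderer \& Shapley, 1996]
A \emph{finite game} $\mathcal G$ has $n\ge2$ players, strategy sets $\mathcal S_i=\{1,\dots,k_i\}$ with $k_i\ge 2$, and real payoff functions $c_1,\dots,c_n$ on $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$. A function $q:\mathcal S\to\mathbb R$ is a \emph{potential} of $\mathcal G$ if, for each $i$, the difference $q-c_i$ does not depend on $x_i$. The game is \emph{potential} if it has one.
\end{defn}

Fixing the strategies of all but two players gives a \emph{bi-matrix sub-game} of $\mathcal G$.

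Let $o=(k_1,\dots,k_n)$. For a function $f$ on $\mathcal S$, define
\[
(E_if)(x)=f(x_1,\dots,x_{i-1},k_i,x_{i+1},\dots,x_n),\qquad \Delta_i=I-E_i .
\]
These operators commute, and $\Delta_iE_i=0$. A function $q$ is a potential if and only if $\Delta_iq=\Delta_ic_i$ for all $i$. Put $E_{>j}=E_{j+1}\cdots E_n$, with $E_{>n}=I$, and
\begin{equation}\label{eq:F}
F_j=\Delta_jE_{>j}=E_{>j}-E_{>j-1}\qquad(1\le j\le n).
\end{equation}
The sum of these operators telescopes:
\begin{equation}\label{eq:tel}
\sum_{j=1}^nF_jf=f-f(o).
\end{equation}
For any game, potential or not, define
\begin{equation}\label{eq:p}
p=\sum_{j=1}^nF_jc_j .
\end{equation}
Thus $p(x)$ is the total gain of the movers when players $1,\dots,n$ switch in turn from $o$ to $x$.

\section{Bi-matrix sub-games}

For $i<j$, let
\[
w_{ij}=\Delta_iF_j(c_j-c_i)=E_{>j}\,\Delta_i\Delta_j(c_j-c_i).
\]
Each value of $w_{ij}$ is a four-cycle sum in one bi-matrix sub-game.

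\begin{lem}\label{lem:key}
For every finite game and every player $i$,
\begin{equation}\label{eq:key}
\Delta_i(p-c_i)=\sum_{j>i}w_{ij}.
\end{equation}
\end{lem}

\begin{proof}
Subtracting \eqref{eq:tel} with $f=c_i$ from \eqref{eq:p} gives
\begin{equation}\label{eq:diff}
p-c_i=\sum_{j=1}^nF_j(c_j-c_i)-c_i(o).
\end{equation}
Apply $\Delta_i$. It kills the constant, and it kills the terms with $j<i$ because these contain the factor $E_i$. The term with $j=i$ is zero.
\end{proof}

\begin{thm}\label{thm:equiv}
For a finite game $\mathcal G$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\mathcal G$ is potential;
\item[\rm(ii)] every bi-matrix sub-game of $\mathcal G$ is potential;
\item[\rm(iii)] $\Delta_i\Delta_j(c_j-c_i)=0$ for all $i<j$;
\item[\rm(iv)] $w_{ij}=0$ for all $i<j$;
\item[\rm(v)] $p$ is a potential of $\mathcal G$.
\end{enumerate}
When they hold, the potentials are exactly the functions $p+\lambda$ with $\lambda\in\mathbb R$.
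\end{thm}

\begin{proof}
A potential restricts to each sub-game, so (i) implies (ii). On a sub-game of players $i,j$ with potential $q$, we have $\Delta_i\Delta_jc_i=\Delta_i\Delta_jq=\Delta_i\Delta_jc_j$, so (ii) implies (iii). Applying $E_{>j}$ gives (iv), Lemma \ref{lem:key} then gives (v), and (v) implies (i). Finally, any potential $q$ satisfies $F_jq=F_jc_j$, so $q-q(o)=p$ by \eqref{eq:tel}.
\end{proof}

\begin{rem}\label{rem:credit}
The equivalence of (i)--(iii) is a form of the four-cycle criterion of Monderer and Shapley (1996), and the idea of building a potential from a path sum is theirs. The particular sum \eqref{eq:p} appears, for example, in Theorem 3 of Arefizadeh et al.\ (2024). Hwang and Rey-Bellet (2016) use commuting projections, and a telescoping identity like \eqref{eq:tel} in their test for zero-sum equivalence. Identity \eqref{eq:key} is a discrete analogue of the homotopy formula in the Poincar\'e lemma.

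The usual proof of the four-cycle criterion shows that path sums are independent of the path by rearranging arbitrary paths (Monderer \& Shapley, 1996; recently Luckraz, 2026). The short argument of Hwang and Rey-Bellet (2016, Proposition 2) constructs correction terms for one pair of players at a time. Lemma \ref{lem:key} needs no rearrangement and produces one function for all players at once. It also shows which four-cycles suffice, and this is what gives a minimal test.
\end{rem}

\begin{rem}
The proofs above remain valid when $E_i$ is the average over $x_i$ and $f(o)$ is replaced by the mean of $f$. Then (iii) becomes the criterion of Sandholm (2010), which is thus obtained without the decomposition into $2^n$ components.
\end{rem}

\section{The General Verification Equations}

We first count equations. Call player $i$ \emph{active} at $x$ if $x_i\ne k_i$, and let $A_i$ be the set of profiles at which $i$ and some later player are both active. Let $\kappa=k_1\cdots k_n$. There are $\sum_i(\kappa-\kappa/k_i)$ pairs $(i,x)$ with $i$ active at $x$. Each of the $\kappa-1$ profiles $x\neq o$ has exactly one last active player. Hence
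\begin{equation}\label{eq:m}
m:=\sum_{i=1}^n|A_i|=(n-1)\kappa-\sum_{i=1}^n\frac{\kappa}{k_i}+1 .
\end{equation}
Because of its factors $\Delta_i$, $\Delta_j$ and $E_{>j}$,
\begin{equation}\label{eq:supp}
\text{$w_{ij}(x)=0$ unless $i$ and $j$ are active at $x$, and $w_{ij}$ does not depend on $x_{j+1},\dots,x_n$.}
\end{equation}

\begin{thm}\label{thm:min}
Fix $n$ and $k_1,\dots,k_n$. A game is potential if and only if it satisfies the $m$ equations $w_{ij}(x)=0$, where $1\le i<n$, $x\in A_i$, and $j$ is the last active player at $x$. No system of fewer than $m$ linear equations in the payoffs characterizes the potential games.
\end{thm}

\begin{proof}
By \eqref{eq:supp}, these $m$ equations are equivalent to (iv) of Theorem \ref{thm:equiv}.

Suppose that fewer than $m$ linear equations hold for all potential games. They are homogeneous, since the zero game is potential. The games in which each $c_i$ vanishes outside $A_i$ form a space of dimension $m$, so some nonzero game in this space satisfies the equations. For this game $E_ic_i=0$ and $E_{>i}c_i=0$ for all $i$. Hence $p=0$ and $\Delta_i(p-c_i)=-c_i$, which is nonzero for some $i$. By Theorem \ref{thm:equiv}, the game is not potential.
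\end{proof}

\begin{rem}\label{rem:count}
The value of $m$ is known from the dimension of the space of potential games (Sandholm, 2010; Candogan et al., 2011). The count \eqref{eq:m} is the familiar count of the edges outside a spanning tree. For equal $k_i$, the equations with a given $j$ number $(j-1)(k-1)^2k^{j-2}$. This agrees with the recursive basis of Matching Pennies games described by Hwang and Rey-Bellet (2011, Proposition 2.15 and the discussion after it), which is the closest precedent for (iv). Sen (2018) also gives a path-based test with few equations. Our comparison with that paper rests on its abstract only, and we claim no priority for tests of this kind.
\end{rem}

We now state the theorem of Liu and Zhu. For the rest of this section let $k_i=k$ for all $i$. Identify a function on $\mathcal S$ with the column of its values in lexicographic order, so that $c_i$ is their transposed structure vector $(V_i^c)^\T$. Put $r_j=c_n-c_j$ and $\tilde b=[r_1^\T,\dots,r_{n-1}^\T]^\T$. For $1\le j<n$, let
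\[
T_{2j}=I_{k^{j-1}}\otimes B_k\otimes I_{k^{n-j-1}}\otimes\delta_k^\T,\qquad
T_{3j}=I_{k^{j-1}}\otimes B_k\otimes I_{k^{n-j-1}}\otimes B_k,
\]
and let $T_s=-\operatorname{diag}(T_{s1},\dots,T_{s,n-1})$ for $s=2,3$. The matrix $S_2$ has $n-2$ block rows and $n-1$ block columns, and is empty for $n=2$. Its $(i,j)$ block is $0$ for $j<i$, $M_i$ for $j=i$, and $L_{ij}$ for $j>i$, where
\begin{align*}
M_i&=I_{k^{i-1}(k-1)}\otimes B_{k^{n-i-1}},\\
L_{ij}&=-I_{k^{i-1}}\otimes B_k\otimes\bigl[D_{k^{n-i-1}}(I_{k^{j-i-1}}\otimes D_k^\T\otimes J_{k^{n-j-1}})\bigr].
\end{align*}
Liu and Zhu denote these blocks by $M_{i+1,i}$ and $L_{i+1,j}$.

\begin{thm}[Liu \& Zhu, 2015, Theorem 20 and Remark 21]\label{thm:main}
A game with $n\ge2$ players and $k\ge2$ strategies each is potential if and only if
\begin{equation}\label{eq:LZ}
\begin{bmatrix}S_2T_2\\ T_3\end{bmatrix}\tilde b=0 .
\end{equation}
This system has $(n-1)k^n-nk^{n-1}+1$ equations, the least possible number for a linear test. When it holds, the potentials are the vectors
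\begin{equation}\label{eq:LZp}
c_1+(J_k\otimes I_{k^{n-1}})r_1-\sum_{j=2}^{n-1}\bigl(J_k\otimes I_{k^{j-2}}\otimes D_k^\T B_k\otimes J_{k^{n-j}}\bigr)r_j+\lambda\one_{k^n},\qquad\lambda\in\mathbb R .
\end{equation}
\end{thm}

\begin{proof}
We show that \eqref{eq:LZ} says that, for each $i<n$, both parts of the right side of \eqref{eq:key},
\[
u_i=\sum_{i<j<n}w_{ij}\qquad\text{and}\qquad w_{in},
\]
are zero. Note that $u_{n-1}=0$ always.

To translate the matrices, observe that $E_i=I_{k^{i-1}}\otimes J_k\otimes I_{k^{n-i}}$ and
\begin{equation}\label{eq:dict}
D_a^\T B_a=I_a-J_a,\qquad B_a=D_a(I_a-J_a),\qquad \delta_a^\T J_a=\delta_a^\T,\qquad J_a\otimes J_b=J_{ab}.
\end{equation}
The matrices
\[
P_i=I_{k^{i-1}}\otimes D_k\otimes D_{k^{n-i-1}}\otimes\delta_k^\T,\qquad
Q_i=I_{k^{i-1}}\otimes D_k\otimes I_{k^{n-i-1}}\otimes D_k
\]
only select entries. The first lists the values of a function at the $x\in A_i$ with $x_n=k$, and the second at the $x\in A_i$ with $x_n\ne k$. Multiplying factor by factor with \eqref{eq:dict}, we get $T_{3i}=Q_i\Delta_i\Delta_n$ and, for $i<j<n$,
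\begin{align*}
M_iT_{2i}&=I_{k^{i-1}}\otimes B_k\otimes B_{k^{n-i-1}}\otimes\delta_k^\T=P_i\Delta_i(E_n-E_{>i}),\\
-L_{ij}T_{2j}&=I_{k^{i-1}}\otimes B_k\otimes\bigl[D_{k^{n-i-1}}(I_{k^{j-i-1}}\otimes(I_k-J_k)\otimes J_{k^{n-j-1}})\bigr]\otimes\delta_k^\T=P_i\Delta_iF_j .
\end{align*}
By \eqref{eq:F}, $E_n-E_{>i}=\sum_{i<j<n}F_j$. Since $r_i-r_j=c_j-c_i$, the $i$-th blocks of $S_2T_2\tilde b$ and $T_3\tilde b$ are therefore
\[
-P_i\sum_{i<j<n}\Delta_iF_j(r_i-r_j)=-P_iu_i\qquad\text{and}\qquad -Q_iw_{in}.
\]
By \eqref{eq:supp}, both $u_i$ and $w_{in}$ vanish outside $A_i$; moreover $u_i$ does not depend on $x_n$, and $w_{in}$ vanishes when $x_n=k$. So these blocks are zero exactly when $u_i=w_{in}=0$, as claimed.

Now (iv) of Theorem \ref{thm:equiv} implies \eqref{eq:LZ}, and \eqref{eq:LZ} implies (v) by Lemma \ref{lem:key}. This proves the criterion. The system has one row for each pair $(i,x)$ with $x\in A_i$, so it has $m=(n-1)k^n-nk^{n-1}+1$ rows. This is minimal by Theorem \ref{thm:min}.

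Finally, \eqref{eq:diff} with $i=n$ reads $c_n-\sum_{j<n}F_jr_j=p+c_n(o)$. As $E_1F_1=0$, the vector \eqref{eq:LZp} equals
\[
\Delta_1c_1+E_1\Bigl(c_n-\sum_{j<n}F_jr_j\Bigr)+\lambda=\Delta_1c_1+E_1p+c_n(o)+\lambda .
\]
For a potential game $\Delta_1c_1=\Delta_1p$, so this is $p+c_n(o)+\lambda$. By Theorem \ref{thm:equiv}, these are all the potentials.
\end{proof}

\begin{cor}[Liu \& Zhu, 2015, Theorem 22]
For a game with $n\ge2$ players and $k\ge2$ strategies each, either of the following conditions is equivalent to being potential:
\begin{enumerate}
\item[\rm(a)] $T_{3i}r_i=0$ for all $i<n$ and, for all $i<j<n$,
\[
(I_{k^{i-1}}\otimes B_k\otimes I_{k^{j-i-1}}\otimes B_k\otimes I_{k^{n-j-1}}\otimes\delta_k^\T)(c_j-c_i)=0;
\]
\item[\rm(b)] $(I_{k^{i-1}}\otimes B_k\otimes I_{k^{j-i-1}}\otimes B_k\otimes I_{k^{n-j}})(c_j-c_i)=0$ for all $i<j\le n$.
\end{enumerate}
\end{cor}

\begin{proof}
The matrix $I_k-J_k$ is $B_k$ with a zero row appended. Hence (b) is (iii) of Theorem \ref{thm:equiv}, while (a) says that $w_{in}=0$ for $i<n$ and $E_n\Delta_i\Delta_j(c_j-c_i)=0$ for $i<j<n$. So (iii) implies (a), and (a) implies (iv).
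\end{proof}

\section{An example}

\begin{exmp}
Take $n=3$ and $k=2$, and write $r^\mu=c_3-c_\mu$ with the profile as a subscript. Here $A_1=\{111,112,121\}$ and $A_2=\{111,211\}$, so $m=5$. The equations of Theorem \ref{thm:min} are
\begin{align*}
w_{12}(112)&=(r^1-r^2)_{112}-(r^1-r^2)_{122}-(r^1-r^2)_{212}+(r^1-r^2)_{222}=0,\\
w_{13}(1a1)&=r^1_{1a1}-r^1_{1a2}-r^1_{2a1}+r^1_{2a2}=0\qquad(a=1,2),\\
w_{23}(a11)&=r^2_{a11}-r^2_{a12}-r^2_{a21}+r^2_{a22}=0\qquad(a=1,2).
\end{align*}
They agree with the five rows of the coefficient matrix in Example 27 of Liu and Zhu (2015). When they hold, a potential is
\[
p(x)=[c_1(x_1,2,2)-c_1(2,2,2)]+[c_2(x_1,x_2,2)-c_2(x_1,2,2)]+[c_3(x)-c_3(x_1,x_2,2)].
\]
\end{exmp}

\section{Conclusions}

The minimal verification equations of Liu and Zhu have been shown to say that the path sum \eqref{eq:p} is a potential. Identity \eqref{eq:key} gives their criterion and the reduction to bi-matrix sub-games, and the same path sum gives minimality and the formula for the potential. Matrices are needed only to translate their statement. Without that translation, the argument gives a minimal linear test for any numbers of strategies.

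\end{document}
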